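\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\def\F{\mathbb{F}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}
\def\U{\mathcal{U}}
\def\OO{\mathcal{O}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\one{\mathbf{1}}
\def\wt{\texttt{wt}}
\def\relwt{\texttt{rel-wt}}
\def\ex{\texttt{ex}}
\def\Tr{\mathrm{Tr}}
\def\Nm{\mathrm{Nm}}

\begin{document}

\title{Which integers are weights of\\ Generalized Reed--Muller codes?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $RM_q(r,m)$ be the code of polynomials of degree at most $r$ in $m$ variables over $\F_q$, where $q=p^e$ and $2\le r\le m$. By Ax's theorem, its weights are multiples of $q^{\lceil m/r\rceil-1}$. We show that they obey a second constraint: when $r$ divides $m$, the quotient is either prime to $p$ or divisible by $p^{\lceil e/2\rceil}$. For $e\ge3$ this excludes a constant fraction of the multiples.

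We then prove a converse. If $r$ exceeds a constant depending on $q$, every integer which meets both constraints and lies in a certain interval around the average weight is a weight. For fixed $r$ the interval has length $q^{(1-\epsilon_r)m}$, with $\epsilon_r$ exponentially small in $r$. For $r\ge C_q\log m$ it covers all but a vanishing fraction of $[0,q^m]$, so almost the entire weight spectrum is determined, over every finite field.

A logarithmic order is necessary for this. If $r\le(\frac12-\epsilon)\log_2m$ and $q$ is prime (or, more generally, the $r$-th powers span $\F_q$), then only a vanishing fraction of the multiples are weights.
\end{abstract}

\section{Introduction}\label{sec:intro}
We ask how many zeros a polynomial of given degree over a finite field can have. Throughout, $p$ is a prime and $q=p^e$.

\begin{dfn}[Codes and weights]
The Generalized Reed--Muller code $RM_q(r,m)$ consists of the functions $f:\F_q^m\to\F_q$ given by polynomials of total degree at most $r$. We write $\wt(f)$ for the number of points where $f\ne0$, and $\relwt(f)=\wt(f)/q^m$. An integer is a {\em weight} of the code if it equals $\wt(f)$ for some codeword $f$.
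\end{dfn}

Two general results say that many integers are not weights. Ax~\cite{ax} proved that every weight is a multiple of $q^{\lceil m/r\rceil-1}$. Lovett~\cite{lovett} proved that for $q=p$ and fixed $r$ the relative weights have holes: they stay away from every number which is not of the form $\ell/p^k$, however large $m$ is. He also asked how the picture changes as the degree grows.

We study the density of the weights at the resolution of single integers. Does Ax's theorem capture all the congruences satisfied by the weights? How large must the order be before every integer allowed by the congruences, away from the two ends, is a weight?

The answer to the first question depends on the field.

\begin{dfn}[Good and admissible integers]
An integer is {\em good} if it is prime to $p$ or divisible by $p^{\lceil e/2\rceil}$. Let $k=\lceil m/r\rceil$. An integer $w$ is {\em admissible} for $RM_q(r,m)$ if $w=q^{k-1}u$ for an integer $u$, which is required to be good when $r$ divides $m$.
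\end{dfn}

\begin{thm}[$p$-adic holes]\label{thm:gap}
Let $r\ge2$ and $m=rk$. Then $\wt(f)/q^{k-1}$ is good for every $f\in RM_q(r,m)$.
\end{thm}

For $e\le2$ all integers are good. For $e\ge3$ the theorem goes beyond Ax's. For example, over $\F_8$ a polynomial of degree $m\ge2$ in $m$ variables never has $2 \bmod 4$ zeros, although it can have an odd number of zeros.

Thus all weights are admissible. Our main result is that for large enough order, and in a wide interval, nothing else is required.

\begin{thm}[Main theorem]\label{thm:main}
For every $q$ there are constants $r_0$ and $\theta\in(0,1)$ with the following property. Let $r_0\le r\le m$ and $\Lambda=(1-\theta^r)^{\lceil m/r\rceil}$. An integer $w$ with
\begin{equation}\label{eq:window}
\Big(1-\frac1q\Big)(1-\Lambda)\ \le\ \frac{w}{q^m}\ \le\ 1-\frac{1-\Lambda}{q}
\end{equation}
is a weight of $RM_q(r,m)$ if and only if it is admissible. In particular, this holds whenever $m\theta^r\le w/q^m\le 1-m\theta^r$.
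\end{thm}

The interval~(\ref{eq:window}) is $[0,1]$, shrunk by the factor $\Lambda$ towards the average relative weight $1-1/q$. For fixed $r$ it contains $q^{(1-O(\theta^r))m}$ integers $w$, whereas the weight of a random codeword has standard deviation of order $q^{m/2}$. For $r\ge C\log m$, with $C$ large, it is almost all of $[0,1]$.

For smaller orders the interval has to shrink, because weights far from the average are much more divisible than Ax's theorem predicts. Let $v$ be the $p$-adic valuation, with $v(p)=1$.

\begin{thm}[Bias forces divisibility]\label{thm:bias}
Let $r\ge2$, and assume that the $r$-th powers span $\F_q$ over $\F_p$. Let $0<\delta\le1$, and let $n$ be a positive integer such that $B=\sum_{j<r}\binom nj$ satisfies $2^n\ge(2p/\delta)^4\,rB$. Then every $f\in RM_q(r,m)$ with $|\relwt(f)-(1-1/q)|\ge\delta$ satisfies
$$
v(\wt(f))\ \ge\ e\Big(\frac{m}{r-1}-B\Big).
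$$
\end{thm}

The assumption on $r$-th powers holds whenever $q$ is prime, and whenever $r$ is prime to $q-1$. For fixed $p$ and $\delta$ one can take $B\le4^{r+o(r)}$.

Together, the three theorems show that the density of the weights has a transition at logarithmic order.

\begin{dfn}[Density of weights]
Let $\rho_q(r,m)$ be the fraction of the multiples of $q^{\lceil m/r\rceil-1}$ in $[0,q^m]$ which are weights of $RM_q(r,m)$.
\end{dfn}

\begin{cor}\label{cor:density}
Fix $q$ and $\epsilon\in(0,\frac12)$, and let $m\to\infty$ with $r=r(m)$.
\begin{enumerate}
\item If $2\le r\le(\frac12-\epsilon)\log_2m$ and the $r$-th powers span $\F_q$, then $\rho_q(r,m)=o(1)$.
\item There is $C=C(q)$ such that if $C\log m\le r\le m$, then
$$
\rho_q(r,m)=o(1)+\begin{cases}1&\text{if } r\nmid m,\\ 1-p^{-1}+p^{-\lceil e/2\rceil}&\text{if } r\mid m.\end{cases}
$$
\end{enumerate}
\end{cor}

In the second range this is an asymptotic formula for the number of distinct weights. Over $\F_8$, for instance, the density is close to $3/4$ when $r$ divides $m$, and close to $1$ otherwise.

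\subsection{Related work}
Apart from the classical case $r\le2$, weight spectra have mostly been determined one family at a time, for orders close to the maximum. In the binary case, Carlet and Sol\'e~\cite{cs} treated $r=m-3$ and $r=m-4$, Carlet~\cite{carlet} treated $r=m-5$, and Lou and Wang~\cite{lw} treated $r=m-6$. Partial results for $r=m-7$ appear in~\cite{wzzc}. For similar families over larger fields see Shi, Xing and Sol\'e~\cite{sxs} and Lou, Li and Wang~\cite{llw}. In all of these families Ax's divisor is bounded. These works also find the smallest weights, using classifications such as that of Kasami and Tokura~\cite{kt}. Theorem~\ref{thm:main} does not cover that end of the spectrum. We borrow from them the device of placing unrelated codewords on parallel subspaces.

Ax's theorem was extended to systems by Katz~\cite{katz}, and refined for polynomials with restricted monomials in~\cite{as,mm}. Hou~\cite{hou} characterized the polynomials which attain Ax's bound. Theorem~\ref{thm:gap} says that when $r$ divides $m$, all other polynomials miss the bound by a factor of at least $\sqrt q$. For smooth plane cubics this is a classical fact about traces of elliptic curves~\cite{waterhouse}. The general case follows quickly from Dwork's method~\cite{dwork}, though we have not seen it stated. The harder direction is to realize every good residue. Our construction for it is guided by the analogy with formal groups of hypersurfaces~\cite{stienstra}, but uses none of that theory.

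Green and Tao~\cite{gt} and Kaufman and Lovett~\cite{kl} showed that a biased polynomial over a prime field is a function of boundedly many polynomials of lower degree. Combined with Katz's theorem, this gives Theorem~\ref{thm:bias} with a very large constant in place of $B$. The quantitative results of Janzer~\cite{janzer} and Mili\'cevi\'c~\cite{milicevic} depend well on the bias, but at least doubly exponentially on the degree. We need a bound which is singly exponential in the degree, and we prove one directly.

\subsection{Organization}
Section~\ref{sec:main} derives Theorem~\ref{thm:main} from Theorem~\ref{thm:gap} and a lemma on weights modulo $q$. Section~\ref{sec:gap} proves Theorem~\ref{thm:gap} by means of a formula for the number of zeros, and Section~\ref{sec:residues} uses the same formula to prove the lemma. Theorem~\ref{thm:bias} and Corollary~\ref{cor:density} are proved in Section~\ref{sec:bias}.

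\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
We write $N(f)$ for the number of zeros of $f$, and $\one[\cdot]$ for the indicator of a condition. The function $\one[y=a]=1-(y-a)^{q-1}$ has degree $q-1$. Whether an integer is good depends only on its residue modulo $q$, and is not affected by multiplying it by an integer prime to $p$. All constants in this section may depend on $q$.

The arithmetic content of the theorem lies in the following lemma.

\begin{lemma}\label{lem:residues}
For all sufficiently large $n$, the weights of $RM_q(n,n)$ cover every good residue modulo $q$, and the weights of $RM_q(n+1,n)$ cover every residue modulo $q$.
\end{lemma}

We pass from residues to exact weights in two steps. The first concerns a single block of variables, whose size is about the degree.

\begin{lemma}\label{lem:block}
There is $\theta_0<1$ such that the following holds for all large $n$. For every residue $a$ modulo $q$ there is a polynomial $g$ in $n$ variables such that every integer
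$$
w\equiv a \pmod q,\qquad \theta_0^n\le w/q^n\le1-\theta_0^n,
$$
equals $\wt(g+h)$ for some $h$ of degree at most $n-3q$. We may take $\deg g\le n+1$ always, $\deg g\le n$ if $a$ is good, and $g=0$ if $a=0$.
\end{lemma}

\begin{proof}
Let $c=\lfloor n/(4q)\rfloor$ and $M=n-c$, and split the variables into $\z\in\F_q^c$ and $\y\in\F_q^M$. Take $g=z_1\cdots z_c\,g_0(\y)$, where $g_0$ is given by Lemma~\ref{lem:residues} with $\wt(g_0)\equiv(-1)^ca$. If $a=0$, take $g_0=0$. Then $\wt(g)=(q-1)^c\wt(g_0)\equiv a \pmod q$, and $g$ has the required degree.

Call a value of $\z$ {\em free} if it has a zero coordinate. For each free $\z$ we may choose any polynomial $h_\z(\y)$ of degree at most $\lceil M/2\rceil$. Let $h(\z,\y)=h_\z(\y)$ for free $\z$, and $h=0$ elsewhere. For large $n$,
$$
\deg h\le c(q-1)+\lceil M/2\rceil\le n-3q,\qquad \wt(g+h)=\wt(g)+\sum_{\z\text{ free}}\wt(h_\z).
$$

For $2\le j\le M$ we define a polynomial $P_j(\y)$. Divide the $M$ variables into $j$ nonempty groups of size at most $\lceil M/2\rceil$. A group $(t,\y')$ of size $d+1\ge2$ contributes the summand $t\cdot\Nm(\y')$, where $\Nm$ is the norm form of $\F_{q^d}$ over $\F_q$. This form has degree $d$ and vanishes only at the origin. Groups of size one contribute nothing. Then $P_j$ vanishes at the $q^j$ points where all the vectors $\y'$ are zero, and is equidistributed on the other points. Hence
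$$
\wt(P_j-1)=(q-1)q^{M-1}+q^{j-1}=\wt(y_1)+q^{j-1}.
$$

For each $j$, reserve $q-1$ free values of $\z$, and on each of them let $h_\z$ be either $y_1$ or $P_j-1$. On each of the other $F=q^c-(q-1)^c-(q-1)(M-1)$ free values, let $h_\z$ be either $0$ or $1$. Always taking the first option gives a weight $w_0\equiv a\pmod q$ with $w_0\le(q^c-F)q^M$. By expansion in base $q$, the other choices add to it any multiple of $q$ in $[0,Fq^M]$. So we obtain every $w\equiv a$ between $(q^c-F)q^M$ and $Fq^M$. Finally, $1-F/q^c\le(1-1/q)^c+nq^{1-c}$ is exponentially small in $n$.
\end{proof}

In the second step we join $k=\lceil m/r\rceil$ blocks into a chain. Each new block must supply one more ``digit'' of the weight, while contributing only a single factor of $q$ to its divisibility. To arrange this, we carry along a family of polynomials whose weights differ by small, known amounts.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
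Every weight is admissible, by Ax's theorem and Theorem~\ref{thm:gap}. We prove the converse, assuming throughout that $r$ is large. For a polynomial $f$ in $n$ variables, define its excess of zeros by
$$
\ex(f)=N(f)-q^{n-1}=(q-1)q^{n-1}-\wt(f).
$$
Let $\U$ be the set of good integers if $r\mid m$, and $\U=\Z$ otherwise. Let $J$ be the real interval $[-1,q-1]$.

{\em Parameters.} Let $b=\lfloor m/k\rfloor$, and write $m=b_1+\dots+b_k$ with $b_1=b$ and all $b_i\in\{b,b+1\}$. Then $b\ge\lfloor r/2\rfloor$ and $b_i\le r$. If $r\nmid m$, then $b+1\le r$. Put
$$
m_i=b_1+\dots+b_i,\qquad \ell_i=q^{m_i-i},\qquad Q=q^{\lceil b/2\rceil},\qquad \eta=\theta_0^{b-4}.
$$
The numbers $\eta$, $(1-1/q)^b$ and $Q/q^b$ are exponentially small in $r$. So there is a constant $\theta_1<1$ such that all three are at most $\xi/q^{10}$, where $\xi=\theta_1^r$. Let $\lambda=(1-\xi)^2\ge1/2$.

Define $\Delta_1=q$ and $\Delta_i=(q-1)^{b_i-2}\Delta_{i-1}$. The ratio $\Delta_i/\ell_i$ starts at $q^{2-b}$ and at least halves at each step. Therefore
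\begin{equation}\label{eq:small}
2qQ\,\Delta_i\le\xi\lambda^i\ell_i\qquad(1\le i\le k).
\end{equation}
Let $\chi:\F_q\to\Z$ be $1$ at $0$, $-1$ at $1$, and zero elsewhere. For $\z\in\F_q^2$ let $\varphi(\z)=\chi(z_1)+Q\chi(z_2)$. Then $|\varphi|\le2Q$, and for every $\z'\in\F_q^2$,
\begin{equation}\label{eq:eigen}
\sum_{\z}\varphi(\z)=0,\qquad \sum_{\z:\ z_1\ne z_1',\ z_2\ne z_2'}\varphi(\z)=-(q-1)\varphi(\z').
\end{equation}

We prove the following statement by induction on $i=1,\dots,k$.
\begin{quote}
$(*)$ For every $u\in\U\cap\lambda^i\ell_iJ$ there is a polynomial $f(\x,\z)$ of total degree at most $r$, with $\x\in\F_q^{m_i}$ and $\z\in\F_q^2$, such that for all $\z$,
$$
\ex(f(\cdot,\z))=q^{i-1}\big(u+\Delta_i\varphi(\z)\big).
$$
\end{quote}

{\em The first block.} We need the weights $(q-1)q^{b-1}-u-q\varphi(\z)$. They are all congruent to $-u$ modulo $q$. They lie in $[\eta q^b,(1-\eta)q^b]$, since $(1-\lambda)q^{b-1}\ge\xi q^{b-1}\ge\eta q^b+2qQ$. Lemma~\ref{lem:block} with $n=b$ realizes them by polynomials $g+h_\z$ with a common $g$. We have $\deg g\le r$, because either $u$ is good or $b+1\le r$. The function $(\x,\z)\mapsto h_\z(\x)$ has degree at most $2(q-1)+b-3q\le r$. So $f(\x,\z)=g(\x)+h_\z(\x)$ satisfies $(*)$.

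{\em Adding a block.} Let $i\ge2$, $n=b_i-4$ and $u\in\U\cap\lambda^i\ell_iJ$. Let $w_*$ be the least multiple of $q(q-1)$ which is at least $\eta q^n+qQ$, and put
$$
R=q^{n+3}-(q-1)^{n+3}-q^2w_*.
$$
By the choice of $\xi$,
$$
(1-\xi)q^{b_i-1}\le R\le q^{b_i-1}\le Q^2.
$$
Also, $R$ is prime to the even number $q(q-1)$, and hence to $2q\Delta_{i-1}$. So there is an integer $0\le a<R$ for which
$$
u'=\frac{u+2q\Delta_{i-1}a}{R}
$$
is an integer. Since $Ru'\equiv u\pmod q$, we have $u'\in\U$. Moreover $u/R\in(1-\xi)\lambda^{i-1}\ell_{i-1}J$, and $|u'-u/R|\le\xi\lambda^{i-1}\ell_{i-1}$ by~(\ref{eq:small}). Thus $u'\in\lambda^{i-1}\ell_{i-1}J$. Let $f(\x,\z)$ be given by $(*)$ for $i-1$ and $u'$.

Write $a=a_1+Qa_2$ with $0\le a_1,a_2<Q$. For $\z\in\F_q^2$ set $w_\z=w_*$, except that
$$
w_{(0,0)}=w_*+q(a_1+a_2),\qquad w_{(1,0)}=w_*-qa_1,\qquad w_{(0,1)}=w_*-qa_2.
$$
Then
\begin{equation}\label{eq:marks}
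\sum_\z w_\z=q^2w_*,\qquad \sum_\z w_\z\varphi(\z)=2qa.
\end{equation}
Each $w_\z$ is a multiple of $q$ in $[\eta q^n,(1-\eta)q^n]$. By Lemma~\ref{lem:block}, it is the weight of a polynomial $h_\z(y_1,\dots,y_n)$ of degree at most $n-3q$. Define
\begin{align*}
G&=y_0y_1\cdots y_n\,(z_1-z_1')(z_2-z_2')+\one[y_0=0]\,h_\z(y_1,\dots,y_n),\\
f'&=f(\x,\z)+t\,G.
\end{align*}
We regard $\z'$ as the new pair of parameters, and $(\x,\z,t,y_0,\dots,y_n)$ as the $m_i$ variables. Since $\deg G\le n+3=b_i-1$, we have $\deg f'\le r$.

Fix $\z'$. A choice of $(\z,y_0,\dots,y_n)$ with $G\ne0$ contributes nothing to the excess of $f'$, since $f'$ is then equidistributed as $t$ varies. A choice with $G=0$ contributes $q\cdot\ex(f(\cdot,\z))$. The two summands of $G$ have disjoint supports, so by~(\ref{eq:eigen}) and~(\ref{eq:marks}),
\begin{align*}
\ex(f'(\cdot,\z'))
&=q^{i-1}\sum_\z\big(u'+\Delta_{i-1}\varphi(\z)\big)\Big(q^{n+1}-(q-1)^{n+1}\one[z_1\ne z_1',\,z_2\ne z_2']-w_\z\Big)\\
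&=q^{i-1}\Big(Ru'-2q\Delta_{i-1}a+(q-1)^{n+2}\Delta_{i-1}\varphi(\z')\Big)\\
&=q^{i-1}\big(u+\Delta_i\varphi(\z')\big).
\end{align*}
This proves $(*)$.

{\em Conclusion.} Fix $\theta\in(\theta_1,1)$. For large $r$ we have $1-\theta^r\le(1-\xi)^3$, and so $\Lambda\le(1-\xi)\lambda^k$. Let $w$ be admissible and satisfy~(\ref{eq:window}). Then $(q-1)q^{m-1}-w=q^{k-1}u_0$ with $u_0\in\U\cap\Lambda\ell_kJ$. Put $u=u_0-\Delta_k\varphi(0,0)$. It lies in $\U$ since $q\mid\Delta_k$, and in $\lambda^k\ell_kJ$ by~(\ref{eq:small}). Applying $(*)$ to $u$ and setting $\z=(0,0)$ gives a codeword of weight $w$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}\label{sec:gap}
We use Dwork's $p$-adic expansion of an additive character. Let $\Z_q$ be the ring of integers of the unramified extension of $\mathbb{Q}_p$ of degree $e$. Let $\zeta$ be a primitive $p$-th root of unity, and $\OO=\Z_q[\zeta]$. The valuation $v$ extends to $\OO$, and takes integer values on $\Z_q\setminus\{0\}$. For $a\in\F_q$ let $\hat a\in\Z_q$ be its Teichm\"uller lift. Let $\sigma$ be the automorphism of $\OO$ which fixes $\Z_p[\zeta]$ and sends each $\hat a$ to $\hat a^p$. The Artin--Hasse series
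$$
E(X)=\exp\Big(\sum_{i\ge0}X^{p^i}/p^i\Big)=\sum_{j\ge0}E_jX^j
$$
has coefficients in $\Z_p$, with $E_0=E_1=1$.

\begin{lemma}[Dwork~\cite{dwork}; see also~\cite{as}]\label{lem:dwork}
There is $\gamma\in\Z_p[\zeta]$ with $v(\gamma)=1/(p-1)$ such that $\psi(a)=\prod_{l=0}^{e-1}E(\gamma\hat a^{p^l})$ is a nontrivial additive character of $\F_q$.
\end{lemma}

Put $\pi=\gamma^{p-1}$, so that $v(\pi)=1$. In this section $r\ge2$, $m=rk$, and $f=\sum_{i\in I}a_i\x^{u_i}$ is a sum of terms of degree at most $r$. Define $H_w\in\Z_q$, for $w=(w_0,\dots,w_m)\in\Z^{m+1}$, by
\begin{equation}\label{eq:H}
\prod_{i\in I}E\big(\hat a_iX^{(1,u_i)}\big)=\sum_wH_wX^w,\qquad X=(X_0,\dots,X_m).
\end{equation}
Write $\kappa(w)=w_0$. Then $H_w=0$ unless $w$ lies in the cone
$$
\mathcal K=\{w\ge0:\ w_1+\dots+w_m\le r\,\kappa(w)\}.
$$

\begin{dfn}[States and excursions]
A {\em state} is an integer vector in $\mathcal K$ whose coordinates are all positive. Every state has $\kappa\ge k$, with equality only for $s^*=(k,1,\dots,1)$. An {\em excursion} of length $L\ge1$ is a sequence of states $s_0,\dots,s_L$ which equals $s^*$ at its two ends and nowhere else. Summing over the excursions of length $L$, let
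$$
W_L=\sum\ \prod_{l=0}^{L-1}\pi^{\kappa(s_l)-k}\,H^{\sigma^l}_{ps_{l+1}-s_l}.
$$
\end{dfn}

The series converges, since only finitely many states have a given value of $\kappa$. From the definition,
\begin{equation}\label{eq:W}
v(W_L)\ge L-1,\qquad W_1=H_{(p-1)s^*}\in\Z_q.
\end{equation}
A nonempty set $A\subseteq\Z/e\Z$ cuts the cycle $\Z/e\Z$ into arcs. For $a\in A$ let $L(a)\in\{1,\dots,e\}$ be the length of the arc from $a$ to the next element of $A$. Put
$$
T_A=\prod_{a\in A}W_{L(a)}^{\sigma^a}.
$$
The lengths add up to $e$, so~(\ref{eq:W}) gives $v(T_A)\ge e-|A|$.

\begin{lemma}\label{lem:arcs}
There is a unit $\omega\in\OO$, independent of $f$, such that
$$
\frac{N(f)}{q^{k-1}}\equiv\omega\sum_{\emptyset\ne A\subseteq\Z/e\Z}T_A\pmod{q\OO}.
$$
\end{lemma}

\begin{proof}
We have $qN(f)=\sum\psi(x_0f(\x))$, where the sum is over $(x_0,\x)\in\F_q^{m+1}$. By Lemma~\ref{lem:dwork},
$$
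\psi(x_0f(\x))=\prod_{l=0}^{e-1}\ \sum_w\gamma^{\kappa(w)}H_w^{\sigma^l}\,(\hat x_0,\dots,\hat x_m)^{p^lw}.
$$
The power sum $\sum_{x\in\F_q}\hat x^j$ equals $q$ if $j=0$, equals $q-1$ if $j$ is a positive multiple of $q-1$, and vanishes otherwise. So when we expand the product and sum, only those sequences $w^{(0)},\dots,w^{(e-1)}\in\mathcal K$ survive for which $q-1$ divides $\sum_lp^lw^{(l)}$. Reading indices modulo $e$, substitute
$$
s_l=\frac1{q-1}\sum_{j=0}^{e-1}p^jw^{(l+j)},\qquad\text{or equivalently}\qquad w^{(l)}=ps_{l+1}-s_l.
$$
The divisibility condition says that $s_0$ is integral, and then all the $s_l$ are integral by the second formula. By the first formula they lie in $\mathcal K$ and have the same set of zero coordinates. Let $z$ be the size of this set. Since $\sum_l\kappa(w^{(l)})=(p-1)\sum_l\kappa(s_l)$, we get
$$
qN(f)=\sum_{(s_l)}q^z(q-1)^{m+1-z}\prod_{l=0}^{e-1}\pi^{\kappa(s_l)}H^{\sigma^l}_{ps_{l+1}-s_l}.
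$$
A term has valuation at least $\sum_l(z+\kappa(s_l))$.

If $z\ge1$, then $z+\kappa(s_l)\ge z+(m-z)/r>k$ for each $l$, so the term is divisible by $q^{k+1}$. If $z=0$, then the $s_l$ are states. If none of them is $s^*$, the term is again divisible by $q^{k+1}$. Group the remaining terms by the set $A=\{l:s_l=s^*\}$. A sequence with a given $A$ is an independent choice of an excursion along each arc. So these terms add up to $(q-1)^{m+1}\pi^{ek}\,T_A$. Dividing by $q^k$ proves the lemma, with $\omega=(q-1)^{m+1}(\pi/p)^{ek}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Suppose $W_1$ is a unit. Then $T_A$ is a unit for $A=\Z/e\Z$, and is divisible by $p$ for every other $A$. So $N(f)/q^{k-1}$ is prime to $p$.

Otherwise $v(W_1)\ge1$, because $W_1\in\Z_q$. By~(\ref{eq:W}) we then have $v(W_L)\ge L/2$ for all $L$, so $v(T_A)\ge e/2$ for all $A$. Hence the integer $N(f)/q^{k-1}$ is divisible by $p^{\lceil e/2\rceil}$.

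In both cases $\wt(f)/q^{k-1}$, which is congruent to $-N(f)/q^{k-1}$ modulo $q$, is good.
\end{proof}

\section{Proof of Lemma~\ref{lem:residues}}\label{sec:residues}
We construct a form of degree $n$ in $n$ variables, depending on parameters $\beta_1,\dots,\beta_e\in\F_q$, in which $\beta_L$ controls $W_L$ and has no effect on $W_1,\dots,W_{L-1}$. This will let us set the base-$p$ digits of the number of zeros one at a time. Assume for now that $q>2$.

Let $1\le L\le e$. Put $\kappa_0=\kappa_L=1$, and $\kappa_l=2$ for $0<l<L$. Let $I_L$ be a set with $p\kappa_{l+1}-\kappa_l$ elements of {\em level} $l$, for each $0\le l<L$. Give an element $i$ of level $l$ the mass $\mu_i=p^l$. Then
\begin{equation}\label{eq:mass}
\sum_{i\in I_L}\mu_i=p^L-1,\qquad |I_L|=(p-1)(2L-1).
\end{equation}
Level $0$ is nonempty, and each level $l\le L-2$ has at least $p$ elements.

Let $I$ be the disjoint union of $I_1,\dots,I_e$. Let $\mu^{(L)}\in\Z^I$ equal $\mu$ on $I_L$ and zero elsewhere. Let $\A$ be the set of vectors $\alpha\in\{-1,0,1\}^I$ which are supported inside a single $I_L$ and satisfy $\sum_i\alpha_i\mu_i=0$.

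\begin{claim}\label{claim:orth}
Every vector $j\in\Z_{\ge0}^I$ orthogonal to $\A$ is a combination of $\mu^{(1)},\dots,\mu^{(e)}$ with non-negative integer coefficients.
\end{claim}

\begin{proof}
Inside $I_L$, two elements of one level have the same mass, and an element of level $l+1$ has the same mass as $p$ elements of level $l$. Each of these relations gives a vector of $\A$. So $j$ is constant on each level of $I_L$, and its value on level $l$ is $p^l$ times its value on level $0$.
\end{proof}

Take a variable $x_\alpha$ for each $\alpha\in\A$, and let $n=|\A|$. Since $q>2$, we have $n\ge2$. In each $I_L$ choose one element $i$ of level $0$ and set $a_i=\beta_L$. Set $a_i=1$ for all other $i\in I$. Define
$$
f=\sum_{i\in I}a_i\prod_{\alpha\in\A}x_\alpha^{1+\alpha_i}.
$$
Every monomial has degree $n$, because $\A=-\A$. So Section~\ref{sec:gap} applies with $r=m=n$, $k=1$ and $s^*=(1,\dots,1)$.

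\begin{claim}\label{claim:triangular}
For $1\le L\le e$,
$$
W_L=\tau_L\hat\beta_L+V_L(\beta_1,\dots,\beta_{L-1}),
$$
where $\tau_L\in\Z_p[\zeta]$ is a constant with $v(\tau_L)=L-1$, and $V_L$ vanishes when all its arguments do. In particular $V_1=0$.
\end{claim}

\begin{proof}
Expand each factor $H$ in $W_L$ by~(\ref{eq:H}). A term is given by an excursion together with integers $\nu_{i,l}\ge0$ such that
\begin{equation}\label{eq:nu}
\sum_i\nu_{i,l}\,(1,u_i)=ps_{l+1}-s_l\qquad(0\le l<L),
\end{equation}
where $u_i=(1+\alpha_i)_{\alpha\in\A}$. Note that $\nu$ determines the excursion. Put $j_i=\sum_lp^l\nu_{i,l}$. The value of the term is
$$
\pi^{D}\prod_{i,l}E_{\nu_{i,l}}\prod_i\hat a_i^{\,j_i},\qquad\text{where}\qquad D=\sum_{l<L}(\kappa(s_l)-1)=\frac{1}{p-1}\sum_{i,l}\nu_{i,l}-L.
$$
Multiplying~(\ref{eq:nu}) by $p^l$ and summing gives $\sum_ij_i(1,u_i)=(p^L-1)s^*$. Thus $\sum_ij_i=p^L-1$, and $j$ is orthogonal to $\A$. By Claim~\ref{claim:orth} and~(\ref{eq:mass}), either $j=\mu^{(L)}$, or $j$ is a nonzero combination of $\mu^{(1)},\dots,\mu^{(L-1)}$. The terms of the second kind make up $V_L$. Each of them is a constant times a nonconstant monomial in $\hat\beta_1,\dots,\hat\beta_{L-1}$.

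In a term of the first kind we have $\prod_i\hat a_i^{\,j_i}=\hat\beta_L$. Also $\sum_{i,l}\nu_{i,l}\ge|I_L|$, so $D\ge L-1$. Equality holds only for the array $\nu$ which is $1$ when $i\in I_L$ has level $l$, and $0$ otherwise.

It remains to check that this array does come from an excursion. Start from $s_0=s^*$ and define $s_1,\dots,s_L$ by~(\ref{eq:nu}). These vectors are positive and lie in $\mathcal K$. Since $j=\mu^{(L)}$, we have $s_L=s^*$. Reading~(\ref{eq:nu}) backwards then shows that all the $s_l$ are integral. By the sizes of the levels, $\kappa(s_l)=\kappa_l$, so $s_l\ne s^*$ for $0<l<L$. Hence this array contributes $\pi^{L-1}\hat\beta_L$, and $\tau_L\equiv\pi^{L-1}\pmod{p^L}$.
\end{proof}

\begin{claim}\label{claim:digits}
As $\beta_1,\dots,\beta_e$ vary, $N(f)$ takes every good residue modulo $q$.
\end{claim}

\begin{proof}
We use Lemma~\ref{lem:arcs}, together with the bound $v(T_A)\ge e-|A|$. Let $d=1$ if the target residue is prime to $p$, and $d=2$ otherwise. If $d=2$ and $e=1$, the target is $0$ and we take $\beta_1=0$. In all other cases we take $\beta_d\ne0$, and when $d=2$ we also take $\beta_1=0$. By Claim~\ref{claim:triangular} we then have $W_d=\tau_d\hat\beta_d$, and $T_A=0$ unless all the arcs of $A$ have length at least $d$. The parameters $\beta_L$ with $L>d$ are initially zero.

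We first choose $\beta_d$ so that $N(f)$ is correct modulo $p$ if $d=1$, and modulo $p^{\lfloor e/2\rfloor+1}$ if $d=2$.
\begin{itemize}
\item Let $d=1$. Modulo $p$ only $A=\Z/e\Z$ contributes, and $N(f)$ is a fixed unit times $\Nm_{\F_q/\F_p}(\beta_1)$. This gives all $p-1$ nonzero residues.
\item Let $d=2$ and $e$ be even. Modulo $p^{e/2+1}$ only the two sets with all arcs of length $2$ contribute. So $N(f)$ is divisible by $p^{e/2}$, and modulo $p$ the quotient is a fixed unit times $\Tr_{\F_{p^2}/\F_p}\Nm_{\F_q/\F_{p^2}}(\beta_2)$. This takes all $p$ values as $\beta_2$ ranges over $\F_q\setminus\{0\}$.
\item Let $d=2$ and $e$ be odd. Every contributing set has $|A|\le(e-1)/2$. So $N(f)$ is divisible by $p^{(e+1)/2}$, as the target is. Take $\beta_2=1$.
\end{itemize}

Now consider, in increasing order, the integers $L$ with $d<L\le e$ and $d\mid e-L$. Put $c=(e-L)/d$ and $j=e-1-c$. Then $j$ runs through the remaining digit positions: $1,\dots,e-1$ if $d=1$, and $\lfloor e/2\rfloor+1,\dots,e-1$ if $d=2$. Suppose $N(f)$ is correct modulo $p^j$, and change $\beta_L$ from $0$ to $\beta$.

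By Claim~\ref{claim:triangular}, this affects $T_A$ only if $A$ has an arc of length at least $L$ and no arc shorter than $d$. Such a set has $|A|\le1+c$, and if the inequality is strict then $v(T_A)\ge j+1$. Equality means that $A$ has one arc of length $L$ and $c$ arcs of length $d$. There are $e$ such sets, the rotations of a single one. Hence, modulo $p^{j+1}$, the change in $N(f)$ is
$$
\omega\,\tau_L\tau_d^{\,c}\sum_{a=0}^{e-1}(\hat\beta\hat y)^{\sigma^a},\qquad\text{where}\qquad y=\prod_{i=0}^{c-1}\beta_d^{\,p^{L+di}}\ne0.
$$
The factor in front has valuation $L-1+c(d-1)=j$, and the sum reduces modulo $p$ to $\Tr_{\F_q/\F_p}(\beta y)$. So as $\beta$ varies, the change takes $p$ distinct values modulo $p^{j+1}$, all divisible by $p^j$. One of them makes $N(f)$ correct modulo $p^{j+1}$. After the last step, $N(f)$ is correct modulo $q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:residues}]
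The good residues are closed under negation, and $\wt(f)\equiv-N(f)\pmod q$. So by Claim~\ref{claim:digits}, for some $n$ the weights of $RM_q(n,n)$ cover all good residues. For $q=2$ this is clear with $n=1$. Multiplying a polynomial by a new variable multiplies its weight by $q-1\equiv-1$, so the same holds for all larger $n$.

Next, for $g_1,g_2\in RM_q(n,n)$ consider
$$
g=y_1y_2\big(y_1g_1(\x)+y_2g_2(\x)\big)\in RM_q(n+3,n+2).
$$
A point $\x$ contributes $0$, $(q-1)^2$ or $(q-1)(q-2)$ to $\wt(g)$, according to whether zero, one or two of the values $g_1(\x),g_2(\x)$ are nonzero. Modulo $q$ these contributions are $0$, $1$ and $2$. Thus $\wt(g)\equiv\wt(g_1)+\wt(g_2)\pmod q$. Every residue $a$ is a sum of two good ones, namely $a+0$ if $p\nmid a$, and $(a-1)+1$ otherwise.
\end{proof}

\section{Proof of Theorem~\ref{thm:bias}}\label{sec:bias}
We need two classical facts about systems of equations.

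\begin{lemma}[Warning~\cite{warning}, Katz~\cite{katz}]\label{lem:classical}
Let $Z\subseteq\F_p^M$ be the set of common zeros of $c$ polynomials of degree at most $d$, where $d\ge1$. If $Z$ is nonempty, then $|Z|\ge p^{M-cd}$ and $v(|Z|)\ge M/d-c$.
\end{lemma}

Bogdanov and Viola~\cite{bv} observed that a biased polynomial can be recovered from a few derivatives at {\em most} points. We choose the directions greedily, as in the construction of linear covering codes~\cite{cohen}. This makes the set of exceptional points smaller than Warning's bound allows, so it is empty. In this section $\zeta=\exp(2\pi i/p)$, with $\pi$ the usual constant.

\begin{lemma}\label{lem:rank}
Let $r,\delta,n,B$ be as in Theorem~\ref{thm:bias}. If $g:\F_p^M\to\F_p$ has degree at most $r$ and $|\E_\x\zeta^{g(\x)}|\ge\delta$, then $g$ is a function of $B-1$ polynomials of degree at most $r-1$.
\end{lemma}

\begin{proof}
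Let $\mu=\E_\x\zeta^{g(\x)}$ and $K=2p/\delta$. Define $n_0$ by $K^2\le2^{n_0}<2K^2$, and note that $n_0\le n$. For directions $h_1,\dots,h_n\in\F_p^M$ and $S\subseteq[n]$, write $h_S=\sum_{i\in S}h_i$. Let
$$
U_j(\x)=2^{-j}\sum_{S\subseteq[j]}\zeta^{g(\x+h_S)},\qquad \Phi_j=\E_\x\exp\big(2^{j-n_0-1}|U_j(\x)-\mu|\big).
$$

For random $\x$ and random directions, the points $\x+h_S$ are uniform and pairwise independent. So $U_{n_0}$ has mean $\mu$ and variance at most $2^{-n_0}$, and we can fix $h_1,\dots,h_{n_0}$ with $\E_\x|U_{n_0}(\x)-\mu|\le1/K$. Since $\exp(y/2)\le1+y$ for $0\le y\le2$, this gives $\Phi_{n_0}\le\exp(1/K)$.

We have $U_{j+1}(\x)=\frac12(U_j(\x)+U_j(\x+h_{j+1}))$. By the triangle inequality, the average of $\Phi_{j+1}$ over $h_{j+1}$ is at most $\Phi_j^2$. Choosing the remaining directions one at a time, we obtain
\begin{equation}\label{eq:phi}
\Phi_n\le\exp(2^{n-n_0}/K).
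\end{equation}

Let $D_Sg$ be the iterated difference of $g$ in the directions $h_i$, $i\in S$, with $D_\emptyset g=g$. It has degree at most $r-|S|$, so it is constant when $|S|\ge r$. Also
\begin{equation}\label{eq:taylor}
g(\x+h_S)=\sum_{S'\subseteq S}D_{S'}g(\x).
\end{equation}
Thus $U_n(\x)$ is determined by the $B$ values $D_Sg(\x)$ with $|S|<r$. By Lemma~\ref{lem:classical}, every value which $U_n$ takes is taken with probability at least $p^{-rB}$. Comparing with~(\ref{eq:phi}), we find that for {\em every} $\x$,
$$
|U_n(\x)-\mu|\le\frac2K+2^{n_0+1-n}\,rB\ln p<\frac2K+\frac{4\ln p}{K^2}\le\frac4K\le\delta\sin\frac\pi p.
$$

Suppose now that $D_Sg(\x)=D_Sg(\x')$ for all $S$ with $0<|S|<r$, and let $a=g(\x')-g(\x)$. By~(\ref{eq:taylor}), $U_n(\x')=\zeta^aU_n(\x)$. Hence
$$
\delta\,|\zeta^a-1|\le|\zeta^a\mu-\mu|\le|U_n(\x)-\mu|+|U_n(\x')-\mu|<2\delta\sin\frac\pi p,
$$
which forces $a=0$. So these $B-1$ differences determine $g$.
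\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Let $\Tr$ be the trace from $\F_q$ to $\F_p$. Since
$$
\Pr_\x[f(\x)=0]-\frac1q=\frac1q\sum_{t\ne0}\E_\x\zeta^{\Tr(tf(\x))},
$$
there is $t\ne0$ such that $g=\Tr(tf)$ satisfies $|\E_\x\zeta^{g(\x)}|\ge\delta$. Identify $\F_q^m$ with $\F_p^{em}$, as in~\cite{mm}. Then $g$ is a polynomial over $\F_p$ of degree at most $r$, and Lemma~\ref{lem:rank} applies to it.

Choose $y_1,\dots,y_e\in\F_q$ whose $r$-th powers form a basis over $\F_p$. The difference $\Tr(ty_j^rf(\x))-g(y_j\x)$ has degree at most $r-1$. So each $\Tr(ty_j^rf)$ is a function of $B$ polynomials over $\F_p$ of degree at most $r-1$, and $f$ is a function of $eB$ such polynomials. The support of $f$ is therefore a disjoint union of their common level sets. By Lemma~\ref{lem:classical}, the size of each level set has valuation at least $em/(r-1)-eB$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:density}]
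In both parts, the number of multiples of $q^{\lceil m/r\rceil-1}$ in $[0,q^m]$ tends to infinity.

For the first part, fix $\delta>0$ and take $n=\lfloor(1-\epsilon)\log_2m\rfloor$. For large $m$ the ratio $r/n$ is at most a constant smaller than $1/2$. So $rB/2^n\to0$ by the Chernoff bound, and Theorem~\ref{thm:bias} applies with $B\le2^n\le m^{1-\epsilon}$. We have
$$
\Big(\frac m{r-1}-B\Big)-\Big(\Big\lceil\frac mr\Big\rceil-1\Big)\ge\frac m{r^2}-m^{1-\epsilon}\to\infty.
$$
Hence the weights at distance at least $\delta q^m$ from $(1-1/q)q^m$ make up a fraction $o(1)$ of the multiples. The other weights make up a fraction at most $2\delta+o(1)$. Now let $\delta\to0$.

For the second part, choose $C$ so that $m\theta^r\to0$. By Theorem~\ref{thm:main}, $\rho_q(r,m)$ differs by $o(1)$ from the fraction of the multiples which are admissible. The good integers have density $1-p^{-1}+p^{-\lceil e/2\rceil}$.
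\end{proof}

\section{Open problems}
Corollary~\ref{cor:density} locates the transition only up to a constant factor. For $q=2$ we expect it at $r=(1+o(1))\log_2m$. A related question is whether sums of disjoint monomials are extremal: if $f\in RM_2(r,rk)$ and $\wt(f)/2^{k-1}$ is odd, must $|1-2\,\relwt(f)|$ be at most $(1-2^{1-r})^k$?

We do not know whether two of our assumptions are needed. One is the assumption on $r$-th powers in Theorem~\ref{thm:bias}. The other is $r\ge r_0(q)$ in Theorem~\ref{thm:main}: for $3\le r<r_0(q)$ and large $m$, there might be congruence conditions beyond admissibility.

\end{document}
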